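# Distributed Non-Convex Optimization with Fixed One-Bit Compressors: The Exact Price of Not Tracking the Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based federated learning sends one bit per coordinate in each direction. Xiang and Su proposed two such methods for heterogeneous data. One uses a fixed compressor. The other rescales its compressor by tracking the gradient norm, and has the stronger convergence guarantee. We determine how much of this gap can be closed by redesigning the fixed compressor.

Suppose that each local gradient is within $b|g|+G$ of the global gradient $g$. We prove matching lower and upper bounds, over all fixed one-bit compressors under majority vote, in terms of an explicit exponent $\alpha(b)$. It vanishes for $b\le1$ and then increases continuously to $1$. For $G=0$ and $M$ clients, the optimal rate is $T^{-1/(2+2\alpha)}$, up to $O(1/M)$ in the exponent. The optimal error floor with $\tau$ Byzantine clients scales as $(\tau/M)^{1/\alpha}$. A power-law compressor attains both. With enough clients, one extra bit per message for norm tracking restores the rate $T^{-1/2}$ and removes the floor.

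## 1 Introduction

In federated learning, a parameter server (PS) trains a model with clients whose data differ, whose links are slow, and some of whom may be faulty. Majority vote over gradient signs [BZAA19] addresses the last two problems. It can fail on heterogeneous data, because many small gradients outvote a few large ones. The usual remedy is to randomize each sign according to the gradient's magnitude [CCS+20, JHH+20, SR21]. The resulting guarantees have either an error floor or a rate no better than $T^{-1/4}$; see also [JYY+25].

Xiang and Su [XS22] study two designs. Their $\beta$-StoSign uses a fixed linear compressor and tolerates Byzantine clients, but its residual errors scale with a global gradient bound. Their Ada-StoSign tracks the gradient norm. It converges at rate $O(\log T/\sqrt T)$ when the dissimilarity between clients is proportional to that norm. We ask whether a better fixed compressor could do the same.

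The closest negative results concern particular compressors. Jiang, Li and Zhang [JLZ26] exhibit an error floor for the linear compressor with three clients, and avoid it by keeping a gradient estimate at the PS. Two-point examples defeat sign, normalized and clipped updates [KRSJ19, FRCS23]. Static clipping also destroys the robustness of aggregation rules [AGG+25]. The general Byzantine lower bound of [AGG+23] vanishes for $G=0$ below the breakdown point. Our construction starts from a two-point example of the familiar kind and repeats it at every scale, which constrains an arbitrary compressor.

**Contributions.**

- We find the optimal error of fixed one-bit compressors under majority vote (Theorems 1 and 2). The lower bound assumes no monotonicity, symmetry or continuity of the compressor. For $G=0$, the upper bound beats $T^{-1/4}$ for every finite $b$.
- We show that the exponent of $T$ is unchanged under the Euclidean dissimilarity assumption of [XS22], even for compressors acting on the whole gradient (Theorem 3).
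- Once $\tau\gtrsim\sqrt M$, no other rule for counting the votes lowers the floor $(\tau/M)^{1/\alpha}$. A polynomial floor remains for every finite message alphabet (Theorem 4).
- We give a Byzantine-resilient norm tracker that avoids both losses (Proposition 1). Thus fixed compressors can match tracking exactly when $b\le1$.

## 2 Problem Setup

The PS and $M$ clients minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$, starting from $w(0)=0$. All clients participate and compute exact gradients. We take $M$ odd to exclude ties.

1) *Fixed compressors.* A **link** is any function $\phi:\mathbb R\to[-1,1]$. In round $t$, for each coordinate $i$, client $m$ independently sends a sign with mean $\phi(\partial_iF_m(w(t)))$. The PS broadcasts the coordinate-wise majority $Z_t\in\{\pm1\}^d$, and
$$w(t+1)=w(t)-\eta_tZ_t .$$
The link and the step sizes may depend on the horizon $T$ and on all problem parameters. This class contains signSGD, signs of gradients perturbed by any fixed noise, and $\beta$-StoSign with any clipping level.

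2) *Mobile Byzantine attacks.* In each round, up to $\tau$ clients send arbitrary signs after seeing the honest messages. The faulty set may change between rounds. Our lower bounds use a fixed set.

## 3 Algorithms

Both algorithms use the parameters $L,\Delta,b,G,B$ of Section 4 and the constant step size $\eta=\sqrt{\Delta/(dLT)}$.

**Pow-StoSign.** For $\gamma\in(0,1]$ and $h>0$, let
$$
\psi(u)=\begin{cases}u,&|u|\le h,\\[2pt]
\operatorname{sign}(u)\,h\left(1+\dfrac{(|u|/h)^\gamma-1}{\gamma}\right),&|u|>h.\end{cases}
$$
For $\gamma=0$, let $\psi$ be clipping to $[-h,h]$. Given a target accuracy $\epsilon$, Pow-StoSign uses
$$h=(1+2\max\{b,1\})(\epsilon+G),\qquad \Lambda=2\psi(B),\qquad \phi=\psi/\Lambda\ \text{ on }[-B,B].$$
Since $|\phi|\le1/2$, each message is $d\log3$-differentially private, as for $\beta$-StoSign with $\beta=B$. The tail of $\psi$ is a Box–Cox transform [BC64], and powers of gradients have been used before in optimization [YLLT19]. What matters here is the choice of the power.

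**Resilient norm tracking.** This variant of the Ada-StoSign tracker follows a quantile of the local norms, as in adaptive clipping [ATMR21, AGG+25]. Let $V_{\min}=G+\sqrt{L\Delta/T}$, and start at level $V=\max\{B,V_{\min}\}$. In each round:

1. Each client uses the link $g\mapsto g/(9(1+b)V)$. It also reports whether $\|\nabla F_m\|_\infty>V$.
2. If more than $\tau$ reports are positive, the level doubles. Otherwise it becomes $\max\{V/2,V_{\min}\}$. The PS broadcasts this decision with the majority vote.

Before training, the level alone is updated for $\lceil\log_2\max\{1,B/V_{\min}\}\rceil$ rounds.

## 4 Main Results

**Assumption 1 (Lower bound).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** Each $F_m$ is continuously differentiable, and $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Bounded dissimilarity).** $|\partial_iF_m-\partial_iF|\le b|\partial_iF|+G$ everywhere, for all $m,i$.

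**Assumption 4 (Bounded gradients).** $|\partial_iF_m|\le B$ everywhere, for all $m,i$.

Assumption 3 is the coordinate-wise form of the dissimilarity condition of [XS22]. It implies theirs with $(\tilde B,\tilde G)=(b,\sqrt d\,G)$, and the two agree for $d=1$.

Throughout, $c,C$ denote positive constants depending only on $b$. We assume $M\ge C$ and $\tau\le cM$, with $C$ large and $c$ small. We also assume $G\le B$ and $dB^2\le L\Delta$, so that a gradient of size $B$ in every coordinate is compatible with Assumptions 1 and 2.

A **fixed-compressor method** is a link together with deterministic step sizes
$$\Delta/(dB)\ge\eta_0\ge\dots\ge\eta_{T-1}>0.$$
As in [XS22], the output is $w(R)$, where the random time $R$ satisfies $\mathbb P(R=t)\propto\eta_t$. We write
$$\mathrm{Err}=\sup\ \tfrac1d\,\mathbb E\|\nabla F(w(R))\|_1,$$
with the supremum over instances and attacks.

**Definition 1 (Critical exponent).** Let $\alpha=0$ for $b\le1$. For $b>1$, let
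$$\alpha=\alpha(b)=\max_{0<a<b-1}\frac{\log\big(b/(1+a)\big)}{\log\big((1+b)/a\big)}. \tag{1}$$

The ratio lies in $(0,1)$ and vanishes at both ends, so the maximum is attained. The exponent is continuous and increasing in $b\ge1$, and tends to $1$ as $b\to\infty$. It satisfies $(1+b)^\alpha=b\,\alpha^\alpha(1-\alpha)^{1-\alpha}$. For example, $\alpha(2+2\sqrt2)=1/2$.

For $b>1$ put $\alpha_\pm=\alpha\pm C/M$, with $C$ sufficiently large. For $b\le1$ put $\alpha_\pm=0$.

### 4.1 Fixed compressors

Let $\nu=\sqrt{L\Delta/(dT)}$ and
$$
\mathcal E_\gamma=\nu+\Big(\frac{B^\gamma\nu}{\sqrt M}\Big)^{\frac1{1+\gamma}}+\Big(\frac{B^\gamma G^{1-\gamma}\nu}{\sqrt M}\Big)^{\frac12}+B\Big(\frac\tau M\Big)^{\frac1\gamma}+B^\gamma G^{1-\gamma}\frac\tau M .
$$
The fourth term is zero when $\gamma=0$.

**Theorem 1 (Lower bound).** Every fixed-compressor method has
$$\mathrm{Err}\ge c\min\{B,\mathcal E_{\alpha_-}\}-G/M.$$

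**Theorem 2 (Upper bound).** Pow-StoSign with $\gamma=\alpha_+$ and $\epsilon=C(\mathcal E_{\alpha_+}+G/M)$ has
$$\mathrm{Err}\le C(\mathcal E_{\alpha_+}+G/M).$$

**Corollary 1.** If $Be^{-M}\le\nu\le B$, then $\inf\mathrm{Err}+G/M=\Theta(\mathcal E_\alpha+G/M)$, where the infimum is over fixed-compressor methods.

The exponent arises as follows. When $b>1$, a minority with gradient $u$ can outweigh a majority with gradient $-\rho u$. If the groups have size ratio $\lambda<1$, a correct vote requires roughly $|\phi(-\rho u)|\le\lambda\phi(u)$. Repeating this from scale $B$ down to scale $\epsilon$ leaves a signal of at most $(\epsilon/B)^{\log\lambda/\log\rho}$. Definition 1 picks the worst allowed pair $(\lambda,\rho)$. Theorem 2 shows that no other configuration of gradients is harder.

**Remark 1.**

(1) For $G=0$, the rate moves continuously from $T^{-1/2}$ towards $T^{-1/4}$ as $b$ grows. At $b=2+2\sqrt2$ it is $T^{-1/3}$, and the Byzantine floor is $B(\tau/M)^2$.

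(2) The analysis of $\beta$-StoSign has per-coordinate residuals $B/\sqrt M$ and $B\tau/M$. For $G=0$ and $b>1$, Young's inequality gives $\mathcal E_\alpha=O(\nu+BM^{-1/(2\alpha)}+B(\tau/M)^{1/\alpha})$. Both fractions are therefore raised to the power $1/\alpha$. For $G=B$ and $\tau\ge C$, no link improves on $B\tau/M$.

(3) The quantity $\mathcal E_0$ does not involve $B$. For $b\le1$, a tuned clipping level already matches the guarantee of norm tracking.

### 4.2 Wider classes of compressors

**Theorem 3 (Euclidean dissimilarity).** Let $\tau=0$ and $T\ge L\Delta/B^2$. Replace Assumptions 3 and 4 by
$$\|\nabla F_m-\nabla F\|_2\le b\|\nabla F\|_2,\qquad \|\nabla F_m\|_2\le B.$$
Allow the clients to apply independent copies of any fixed randomized map $Q:\mathbb R^d\to\{\pm1\}^d$. Under majority vote, the optimal worst-case value of $\mathbb E\|\nabla F(w(R))\|_2$ lies between
$$c\Big(B^{\alpha_-}\sqrt{\tfrac{L\Delta}{MT}}\Big)^{\frac1{1+\alpha_-}}\quad\text{and}\quad C\Big(B^{\alpha_+}\sqrt{\tfrac{dML\Delta}{T}}\Big)^{\frac1{1+\alpha_+}} .$$

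**Theorem 4 (Other alphabets and aggregation rules).** Let $d=1$, $G=0$, $b>1$, $K\ge2$ and $\tau\ge10K^{3/2}\sqrt M$. Suppose that the clients apply independent copies of a fixed randomized map into $K$ symbols. Let $Z_t\in\{\pm1\}$ be any fixed function of the received histogram. Then, for some instance and attack, with probability at least $1/2$ every iterate satisfies
$$|F'(w(t))|\ge cB(\tau/M)^{p_K}.$$
Here $p_2=1/\alpha$, and $p_K\le e^{CK}$ in general.

### 4.3 Norm tracking

**Proposition 1.** Let $\xi=\tau/M+1/\sqrt M$, and suppose $d\xi\le c$. Resilient norm tracking has $\mathrm{Err}\le C(\nu+G\xi)$.

For $G=0$ and $b>1$, this is polynomially faster than every fixed compressor, and it has no floor.

**Remark 2 (Scope).** The first three terms of Theorem 1 are proved for the random-time output, which is the usual time average when the step size is constant. The two Byzantine terms hold for any choice of output iterate. The lower bounds do not cover compressors that vary across rounds or clients, or methods with memory. Theorem 3 determines the exponent of $T$, but not the dependence on $d$ and $M$.

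## A Comparisons with [XS22]

The table takes $G=0$ and $b>1$, and omits $O(1/M)$ corrections to exponents.

| Method | Tracks the norm | Error without faults | Byzantine term |
|---|---|---|---|
| $\beta$-StoSign [XS22] | No | $O(T^{-1/2}+M^{-1/2})$ | $O(\tau/M)$ |
| Best fixed compressor | No | $\Theta(T^{-1/2}+(MT)^{-1/(2+2\alpha)})$ | $\Theta((\tau/M)^{1/\alpha})$ |
| Ada-StoSign [XS22] | Yes | $O(T^{-1/2}\log T)$ | Not covered |
| Resilient norm tracking | Yes | $O(T^{-1/2})$ | $0$ if $d\xi\le c$ |

## B Proofs

### B.1 Preliminaries

Let $\Gamma_\gamma(\epsilon)=B^\gamma(\epsilon+G)^{1-\gamma}$, for $\gamma\in\{\alpha_-,\alpha,\alpha_+\}$. For a constant $\kappa>0$, consider the conditions
$$\epsilon\ge\kappa\nu,\qquad \epsilon^2\sqrt M\ge\kappa\nu\,\Gamma_\gamma(\epsilon),\qquad \epsilon M\ge\kappa\tau\,\Gamma_\gamma(\epsilon). \tag{2}$$
The sum $\epsilon+G$ is within a factor $2$ of $\max\{\epsilon,G\}$. Hence (2) implies $\epsilon\ge c\mathcal E_\gamma$, and follows from $\epsilon\ge C\mathcal E_\gamma$, with constants depending also on $\kappa$. For $\gamma=0$, the latter implication uses $\tau\le M/(2\kappa)$.

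The three functions $\Gamma_\gamma$ agree up to constants on $[cBe^{-M},CB]$. So Corollary 1 follows from Theorems 1 and 2.

We need a normal approximation whose error shrinks with the bias of the votes.

**Lemma 1.** Let $S$ be a sum of $M$ independent signs with means $x_m$. Put
$$\mu=\sum_m x_m,\qquad r=\frac1M\sum_m|x_m|,\qquad \sigma^2=\sum_m(1-x_m^2).$$
If $\sigma^2\ge M/2$, then, with an absolute constant $C$,
$$\Big|\mathbb E\operatorname{sign}S-\operatorname{erf}\Big(\frac{\mu}{\sqrt2\sigma}\Big)\Big|\le\frac{Cr}{\sqrt M},\qquad \max_j\mathbb P(S=j)\le\frac C{\sqrt M}.$$

*Proof.* Let $f(t)=\mathbb Ee^{itS}=\prod_m(\cos t+ix_m\sin t)$. Then
$$|f(t)|^2=\prod_m\big(1-(1-x_m^2)\sin^2t\big)\le e^{-\sigma^2\sin^2t},$$
and Fourier inversion gives the second claim. Since $S$ is odd, integrating the Dirichlet kernel gives the first identity below. The second is its Gaussian analogue:
$$\mathbb E\operatorname{sign}S=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{Im}f(t)}{\sin t}\,dt,\qquad \operatorname{erf}\Big(\frac\mu{\sqrt2\sigma}\Big)=\frac2\pi\int_0^\infty e^{-\sigma^2t^2/2}\,\frac{\sin\mu t}{t}\,dt .$$
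For $t\le\pi/4$, the argument of $f$ is $\omega=\sum_m\arctan(x_m\tan t)$. Taylor expansion gives
$$|\omega-\mu t|\le CMrt^3,\qquad \big||f|-e^{-\sigma^2t^2/2}\big|\le CMt^4e^{-cMt^2}.$$
Also $|\sin\mu t|\le Mrt$ and $|1/\sin t-1/t|\le Ct$. So the integrands differ by at most $CMr(t^2+Mt^4)e^{-cMt^2}$, which integrates to at most $Cr/\sqrt M$.

For $\pi/4\le t\le\pi/2$, replacing the factors of $f$ by $\cos t$ one at a time gives $|\operatorname{Im}f|\le Mre^{-(\sigma^2-1)/4}$. The Gaussian integral beyond $\pi/4$ is at most $CMre^{-cM}$. ∎

We also use the following consequence of Pinsker's inequality and the chain rule.

**(P)** If each of $n$ signs has conditional mean in $[-\delta,\delta]$ given the previous ones, their law is within total variation $\delta\sqrt n$ of independent fair signs.

### B.2 Proof of Theorem 1

Take $F_m(w)=\sum_if_m(w_i)$, and attack every coordinate with the same faulty set. This reduces the theorem to $d=1$, with $\Delta/d$ in place of $\Delta$. So let $d=1$, $B^2\le L\Delta$ and $\eta_t\le\Delta/B$.

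Call $g\in[-B,B]^M$, with mean $s$, a **profile** if $|g_m-s|\le b|s|+G$ for all $m$.

**Lemma 2.** Let $g$ be a profile with mean $s\ne0$. Suppose the adversary can ensure $\operatorname{sign}(s)\,\mathbb EZ\le-|s|/B$ in every round in which the local gradients equal $g$. Then on some instance, with probability at least $1-1/e$, we have $F'(w(t))=s$ for all $t$.

*Proof.* By reflection, let $s>0$. Set $F'=s$ on $I=[-\Delta/(2s),\infty)$. To the left of $I$, let $F'$ fall at rate $L$ until it reaches zero, and then remain zero. We have $F(0)-\inf F=\Delta/2+s^2/(2L)\le\Delta$. The local objectives $F_m=(g_m/s)F$ satisfy Assumptions 1–4.

While $w(t)\in I$, put $u=2s\eta_t/\Delta\le2s/B$. Since $\tanh(u/2)\le s/B$,
$$\mathbb E[e^{uZ_t}\mid\text{past}]\le\cosh u-(s/B)\sinh u\le1 .$$
Thus $e^{-2sw(t)/\Delta}$, stopped on leaving $I$, is a nonnegative supermartingale. It starts at $1$ and exceeds $e$ outside $I$. So the exit probability is at most $1/e$. ∎

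**The hard profiles.** Let $b>1$ and $M/2\le n\le M$. Choose $a$ within $C/M$ of a maximizer in (1) such that, for an integer $k$,
$$\lambda:=\frac{1+a}b=\frac k{n-k}.\qquad\text{Put }\rho=\frac a{1+b}.$$
Then $\rho$, $\lambda-\rho$ and $1-\lambda$ are at least $c$, and $|\log\lambda/\log\rho-\alpha|\le C/M$.

Suppose that $k$ of $n$ numbers equal $u>0$, and that the others lie in $[-\rho u,\rho u]$. Their mean satisfies
$$s\ge\frac{\lambda-\rho}{1+\lambda}u=\frac u{1+b}. \tag{3}$$
Hence $u\le(1+b)s$ and $\rho u\le as\le(b-1)s$. All the numbers are therefore within $bs$ of their mean.

Now fix a method and put $\epsilon=37\,\mathrm{Err}+G/M>0$. We may assume $\epsilon\le cB$ for a small $c$, since otherwise the theorem holds. It suffices to prove (2) with $\gamma=\alpha_-$ and $\kappa=c$.

Consider a profile with $\epsilon\le|s|\le B/2$, and write $\bar x=\operatorname{sign}(s)\frac1M\sum_m\phi(g_m)$. By Lemma 2, the fault-free vote satisfies $\operatorname{sign}(s)\mathbb EZ>-|s|/B\ge-1/2$. Chebyshev's inequality then gives
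$$\bar x\ge-2/\sqrt M. \tag{4}$$
If also $\sigma^2\ge M/2$, Lemma 1 gives $\operatorname{erf}(M\bar x/(\sqrt2\sigma))\ge-|s|/B-Cr/\sqrt M\ge-3/4$. The inverse of $\operatorname{erf}$ is Lipschitz on $[-3/4,0]$, so
$$\bar x\ge-C\Big(\frac{|s|}B+\frac{\max_m|\phi(g_m)|}M\Big). \tag{5}$$
Let $A(u)=\sup_{|y|\le u}|\phi(y)|$.

**Step 1: $A(u)\le C(u/B)^\gamma$ for $\epsilon\le u\le B$.** This is trivial for $b\le1$. For $b>1$, take $n=M$ and $u_j=\rho^jB/2$. Let $J$ be the first index with $u_J<(1+b)\epsilon$.

For $j<J$, place $k$ clients at $u_j$ and all others at one point $y\in[-u_{j+1},u_{j+1}]$. By (3), this is a profile with mean in $[\epsilon,u_j]$. A bound $\bar x\ge-e_j$ gives $-\phi(y)\le\lambda A(u_j)+2e_j$. Placing the $k$ clients at $-u_j$ bounds $\phi(y)$ in the same way. Therefore
$$A(u_{j+1})\le\lambda A(u_j)+2e_j.$$
By (4), $A(u_j)\le\lambda^j+C/\sqrt M$. This is at most $1/2$ once $j$ exceeds a constant. From then on (5) applies and gives
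$$A(u_{j+1})\le(\lambda+C/M)A(u_j)+C\rho^j .$$
Since $\lambda-\rho\ge c$, we obtain $A(u_j)\le C(\lambda+C/M)^j\le C\rho^{j\gamma}$ for all $j\le J$. The claim follows because $A$ is nondecreasing and at most $1$.

**Step 2: $A(\epsilon)\le C\epsilon/\Gamma_\gamma(\epsilon)$.** If $G\le50\epsilon$, this follows from Step 1. Otherwise let $q=\lceil4M\epsilon/G\rceil/M$. Since $\epsilon\ge G/M$, we have $q\le5\epsilon/G\le1/10$.

Place $qM$ clients at $G/2$, or all of them at $-G/2$. Place the rest at one point $y\in[-\epsilon,\epsilon]$. All entries are within $G$ of each other, so this is a profile. Its mean has the sign of the first group and absolute value in $[\epsilon,4\epsilon]$.

As in Step 1, (4) gives $A(\epsilon)\le2q+4/\sqrt M\le1/2$. Hence $\sigma^2\ge M/2$, and (5) gives
$$A(\epsilon)\le2qA(G)+C\Big(\frac\epsilon B+\frac{A(G)}M\Big)\le C\frac\epsilon G\Big(\frac GB\Big)^\gamma .$$
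The last inequality uses Step 1, and proves the claim.

Fix $\delta=C\epsilon/\Gamma_\gamma(\epsilon)$, with $C$ large enough that $\delta\ge\max\{A(\epsilon),\epsilon/B\}$.

**Step 3: $\tau\le CM\delta$.** Suppose not. Give every client the gradient $\epsilon$, and let $\tau$ fixed clients send $-1$.

If $\tau\ge4\sqrt M$, the tally has mean at most $-2\sqrt M$, so $\mathbb EZ\le-1/2$. Otherwise, let $S'$ be a sum of $M-\tau$ fair signs. Then $\mathbb E\operatorname{sign}(S'-\tau)=-\mathbb P(|S'|<\tau)\le-c\tau/\sqrt M$. By (P),
$$\mathbb EZ\le-c\tau/\sqrt M+2\delta\sqrt M\le-\delta.$$
In both cases $\mathbb EZ\le-\epsilon/B$, and Lemma 2 contradicts the choice of $\epsilon$. This proves the third condition in (2). So far only the instances of Lemma 2 have been used, so the conclusion holds for any choice of output iterate.

**Step 4: the time horizon.** Let $\theta=\min\{1,2\delta\sqrt M\}$. We show $\epsilon\theta\ge c\nu$, which gives the first two conditions in (2).

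Put $D=\Delta/\epsilon$ and $\ell=\epsilon/L\le D/2$. Let all clients be honest and have the same objective, whose derivative is $L(w-D)$ clipped to $[-\epsilon,\epsilon]$. By (P), $|\mathbb E[Z_t\mid\text{past}]|\le\theta$. Moreover $\eta_0\le\Delta/B\le\theta D$.

Write $p_t=\mathbb P(|w(t)-D|>\ell)$ and $H_t=\sum_{j<t}\eta_j$. By the choice of $\epsilon$,
$$\sum_{t<T}\eta_tp_t\le H_T/36. \tag{6}$$
Splitting $w(t)$ into its drift and a martingale gives $\mathbb E|w(t)|\le\theta H_t+\sqrt{\theta DH_t}$. By Markov's inequality,
$$\theta H_t\le D/64\quad\Longrightarrow\quad p_t\ge1/2. \tag{7}$$
Together with (6), this forces $\theta H_T>D/64$.

To bound $H_T$ from above, let $N=\max\{1,\lfloor(16\theta)^{-2}\rfloor\}$. For $t<N$ we have $\theta H_t\le\theta^2Dt\le D/256$, so $p_t\ge1/2$ by (7). For $t\ge N$ with $\eta_t\ge4\ell/\sqrt N$, we claim that
$$p_t+p_{t-N}\ge\mathbb P\big(|w(t)-w(t-N)|>2\ell\big)\ge1/8. \tag{8}$$
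For $N=1$ the event is certain. For $N>1$, first replace the $N$ signs by fair ones. The displacement $X$ then has $\mathbb EX^2\ge16\ell^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X|>2\ell)\ge3/16$. By (P), the replacement changes this probability by at most $1/16$, which proves (8).

Sum the step sizes over these two kinds of rounds and the remaining ones. Using $\eta_t\le\eta_{t-N}$,
$$H_T\le(2+16)\sum_{t<T}\eta_tp_t+4T\ell/\sqrt N .$$
By (6), $H_T\le CT\ell\theta$. Hence $D\le CT\ell\theta^2$, which is $\epsilon\theta\ge c\nu$. ∎

### B.3 Proof of Theorem 2

We may assume $b\ge1$. The function $\psi$ is odd, nondecreasing, $1$-Lipschitz, and concave on $[0,\infty)$. For $\gamma>0$ and $u\ge0$, we have $\gamma\psi(u)\le u\psi'(u)\le h^{1-\gamma}u^\gamma$. For $\gamma=0$ we have $\psi\le h$. Thus $\Lambda\le C\Gamma_\gamma(\epsilon)$.

The next lemma is the main step. The power $\alpha$ only just balances the worst profile, and the constant subtracted in the tail of $\psi$ turns this balance into a uniform margin.

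**Lemma 3.** Let $b\ge1$, $\gamma\in[\alpha(b),1]$ and $h\ge(1+b)(\epsilon+G)$. If a random variable $Y$ has mean $s>0$ and $|Y-s|\le bs+G$, then
$$\mathbb E\psi(Y)\ge\min\{s,\epsilon\}.$$

*Proof.* First let $G=0$ and rescale so that $h=1$. We show $\mathbb E\psi(Y)\ge\min\{s,1/(1+b)\}$.

Put $U=(1+b)s$, so that $|Y|\le U$. If $U\le1$, then $\psi(Y)=Y$. Assume $U>1$. If $b=1$, then $Y\in[0,U]$, and concavity gives $\mathbb E\psi(Y)\ge\psi(U)/2\ge1/2$.

Let $b>1$, and let $l$ be the affine function with $l(s)=1/(1+b)$ and $l(U)=\psi(U)$. It suffices to show that $l\le\psi$ on $[-U,U]$. For $y\in[0,U]$, put $a=y/s$ and $z=y/U=a/(1+b)$. The inequality $l(-y)\le\psi(-y)$ is equivalent to
$$(1+a)\psi(U)-b\psi(y)\ge1+z. \tag{9}$$
We have $bz^\gamma\le1+a$. This follows from (1) when $0<a<b-1$, and is immediate otherwise. For $y\ge1$, the left side of (9), multiplied by $\gamma$, therefore satisfies
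$$
\begin{aligned}
U^\gamma(1+a-bz^\gamma)+(1-\gamma)(b-1-a)&\ge1+a-bz^\gamma+(1-\gamma)(b-1-a)\\
&\ge\gamma(1+a-bz)=\gamma(1+z).
\end{aligned}
$$
The second line uses $z^\gamma\le\gamma z+1-\gamma$. Inequality (9) also holds at $y=0$, and both sides are affine for $y\in[0,1]$. So $l\le\psi$ on $[-U,0]$. Concavity extends this to $[0,U]$.

For general $G$, apply the result to $Y+G$, which is within $b(s+G)$ of its mean. Since $\psi$ is $1$-Lipschitz,
$$\mathbb E\psi(Y)\ge\min\{s+G,\,h/(1+b)\}-G\ge\min\{s,\epsilon\}.\qquad∎$$

We need a little more margin to absorb the error in Lemma 1. Fix a large absolute constant $C_0$, and put $U=(1+b)s+G$. With the parameters of Pow-StoSign, and for any $\epsilon\ge CG/M$, we claim that
$$s\ge2\epsilon\quad\Longrightarrow\quad\mathbb E\psi(Y)\ge\frac\epsilon2+\frac{C_0}M\psi(U). \tag{10}$$
For $b=1$, this follows from Lemma 3 and $\psi\le3(\epsilon+G)$.

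For $b>1$, let $\zeta=C_0(1+b)/(\alpha M)\le1/2$ and $b'=b/(1-\zeta)\le2b$. From (1),
$$\alpha(b')\le\alpha(b)+\frac{\log(b'/b)}{\log((b'+1)/(b'-1))}\le\alpha_+ .$$
Lemma 3 with $b'$ applies to $Y-\zeta s$, and gives $\mathbb E\psi(Y-\zeta s)\ge\epsilon$. Both $Y$ and $Y-\zeta s$ lie in $[-U,U]$, where $\psi'\ge\psi'(U)$. Hence $\mathbb E\psi(Y)\ge\epsilon+\zeta s\psi'(U)$. This proves (10), because
$$\frac{C_0}M\psi(U)\le\frac{C_0}{\alpha M}U\psi'(U)\le\zeta s\psi'(U)+\frac{C_0G}{\alpha M}.$$

Now put $\theta=\min\{1,\epsilon\sqrt M/\Lambda\}$. By (2), our choice of $\epsilon$ ensures $\epsilon\theta\ge\nu$ and $\tau\le c_1M\epsilon/\Lambda$, where $c_1$ is as small an absolute constant as we wish.

Condition on $w(t)$ and fix a coordinate with $s=\partial_iF(w(t))>0$. The case $s<0$ is symmetric. Let $Y$ be this partial derivative at a uniformly random client. The fault-free tally $S$ has mean $\mu=M\,\mathbb E\psi(Y)/\Lambda\ge0$. The broadcast sign $Z$ equals $\operatorname{sign}S$ unless $|S|\le2\tau$. By Lemma 1,
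$$\mathbb EZ\ge\operatorname{erf}\Big(\frac\mu{\sqrt{2M}}\Big)-\frac{C_*}{\sqrt M}\Big(\frac{\psi(U)}\Lambda+\tau\Big), \tag{11}$$
with $C_*$ absolute.

Suppose $s\ge2\epsilon$. By (10), $\mu\ge M\epsilon/(2\Lambda)+C_0\psi(U)/\Lambda$. With $C_0$ large and $c_1$ small, the subtracted term in (11) is at most $\mu/(16\sqrt M)$, and $2\tau\le\mu/2$. If $\mu\le4\sqrt M$, the first term is at least $\mu/(8\sqrt M)$, so $\mathbb EZ\ge\theta/32$. If $\mu>4\sqrt M$, Chebyshev's inequality gives $\mathbb P(S\le2\tau)\le1/4$, so $\mathbb EZ\ge1/2$.

Suppose $s<2\epsilon$. Then $\psi(U)\le U\le CM\epsilon$. Inequality (11) and $Z\ge-1$ give $\mathbb EZ\ge-C\theta$.

In all cases, $s\,\mathbb EZ\ge\theta|s|/32-C\theta\epsilon$. Smoothness and Assumption 1 give
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla F(w(t)),Z_t\rangle\le\frac\Delta{\eta T}+\frac{Ld\eta}2=\frac32d\nu. \tag{12}$$
Therefore $\mathrm{Err}\le C(\epsilon+\nu/\theta)\le C\epsilon$. ∎

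### B.4 Proof of Theorem 3

For the lower bound, let the objectives depend only on the first coordinate. That coordinate follows a fixed-compressor method with link $\phi(g)=\mathbb E\,Q(ge_1)_1$. Theorem 1 with $d=1$ and $G=0$ applies.

For the upper bound, assume $b\ge1$ and take $\gamma=\alpha_+$. A client with gradient $g_m$ sends signs with mean vector
$$x_m=\frac{\psi(\|g_m\|_2)}{M\Lambda}\,\frac{g_m}{\|g_m\|_2},$$
with $x_m=0$ if $g_m=0$. Let $s=\|\nabla F\|_2>0$ and $U=(1+b)s$. In each coordinate, $|\mu|\le1/2$ and $\sigma^2\ge M-1$. Lemma 1 and the expansion of $\operatorname{erf}$ at zero give
$$\mathbb EZ=\sqrt{\tfrac2{\pi M}}\Big(\sum_mx_m+v\Big),\qquad |v_i|\le\frac{C_0}M\sum_m|x_{mi}| .$$
In particular, $\|v\|_2\le C_0\psi(U)/(M\Lambda)$.

Let $y_m=\langle g_m,\nabla F\rangle/s$, and choose $m$ uniformly at random. If $y_m\le0$, set $Y=y_m$. Otherwise set $Y=\|g_m\|_2$ with probability $y_m/\|g_m\|_2$, and $Y=0$ with the remaining probability. Then $\mathbb EY=s$ and $|Y-s|\le bs$. Since $\psi(u)/u$ is nonincreasing for $u>0$,
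$$\sum_m\langle x_m,\nabla F\rangle\ge s\,\mathbb E\psi(Y)/\Lambda .$$
Put $\theta=\epsilon/(\Lambda\sqrt M)$. Using (10) for $s\ge2\epsilon$ and Lemma 3 otherwise, we get $\langle\nabla F,\mathbb EZ\rangle\ge c\theta s-C\theta\epsilon$. By (12),
$$\mathbb E\|\nabla F(w(R))\|_2\le C\epsilon+C(B/\epsilon)^\gamma\sqrt{dML\Delta/T}.$$
Choose $\epsilon$ to balance the two terms. ∎

### B.5 Proof of Theorem 4

We find two opposite profiles with nearly the same expected histogram. The volume argument is similar in spirit to bounds on the eluder dimension [RV13].

Take $k,\lambda,\rho$ from Section B.2 with $n=M-\tau$, and let $u_j=\rho^jB/2$. Let $P(g)\in\mathbb R^K$ be the symbol distribution on input $g$. Put
$$v_j=P(u_j)-P(-u_j),\qquad \delta=\tau/(2M).$$
For $0\le j\le N$, let $\mathcal C_j$ be the convex hull of the $\ell_1$-ball of radius $\delta$ and the points $\pm v_i$ with $j\le i<N$.

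Suppose that $\lambda v_j\notin\mathcal C_{j+1}$ for all $j<N$, and let $\omega=(1-\lambda)/(1+\lambda)$. The set $(1-\omega)v_j+\omega\mathcal C_{j+1}$ lies in $\mathcal C_j$. It is disjoint from $\mathcal C_{j+1}$, since $(1-\omega)/(1+\omega)=\lambda$. Comparing volumes gives
$$(1+\omega^K)^N\le(2/\delta)^K.$$
For $K=2$ the $v_j$ are collinear. So $\lambda\|v_j\|_1>\|v_{j+1}\|_1$ for $j<N-1$, and $\lambda\|v_{N-1}\|_1>\delta$. This gives the sharper bound $\lambda^N>\delta/2$.

Choose the least $N$ that violates the relevant bound. Then some $j<N$ satisfies
$$\lambda v_j\in\mathcal C_{j+1},\qquad u_j\ge\rho^{N-1}B/2\ge cB(\tau/M)^{p_K}.$$
For $K=2$, we used $|\log\lambda/\log\rho-\alpha|\le C/M$ and $\delta\ge1/(2M)$.

By Carathéodory's theorem, there are coefficients $c_i$, at most $K+1$ of them nonzero, with
$$\sum_{i>j}|c_i|\le1,\qquad \Big\|\lambda v_j-\sum_{i>j}c_iv_i\Big\|_1\le\delta.$$
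Among the $n$ honest clients, place $k$ at $u_j$, place $\lfloor(n-k)|c_i|\rfloor$ at $-\operatorname{sign}(c_i)u_i$ for each $i$, and place the rest at $0$. Give the faulty clients the honest mean $s$. By (3), this is a profile with $u_j/(1+b)\le s\le B/2$. Its negative is also a profile.

The expected honest histograms $\mathbf n^\pm$ of these two profiles satisfy
$$\|\mathbf n^+-\mathbf n^-\|_1\le M\delta+2(K+1).$$
Hence the $K$ integers $\lceil\max\{\mathbf n^+_y,\mathbf n^-_y\}+\sqrt{KM}\rceil$ sum to at most
$$n+\tau/2+3K+2+K\sqrt{KM}\le M.$$
Increase them to obtain a histogram $\mathbf n^*$ with total $M$.

Each honest count has variance at most $M/4$. By Chebyshev's inequality and a union bound, under either profile the honest histogram is dominated by $\mathbf n^*$ with probability at least $3/4$. The faulty clients then complete it to exactly $\mathbf n^*$. The PS's response to $\mathbf n^*$ has the wrong sign for one of the two profiles. For that profile, the expected vote in the direction of its mean is at most $-1/2$. Lemma 2, whose proof does not use the aggregation rule, completes the argument. ∎

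### B.6 Proof of Proposition 1

Let $s_t=\|\nabla F(w(t))\|_\infty$. All local $\ell_\infty$-norms are at most $U_t=(1+b)s_t+G$. Moreover $|s_{t+1}-s_t|\le L\eta\sqrt d=V_{\min}-G$.

The level doubles only if $V_t<U_t$, since doubling needs an honest positive report. It does double if $s_t\ge2V_t$. Otherwise at most $2\tau$ local norms would exceed $V_t$, which would give
$$s_t\le V_t+\tfrac{2\tau}MU_t\le\tfrac12s_t+\tfrac{2\tau}M(2+b)s_t<s_t.$$
We claim that throughout training
$$s_t/8\le V_t\le2(1+b)(s_t+V_{\min}). \tag{13}$$

The left inequality holds initially. If $s_t\ge2V_t$, doubling preserves it. Otherwise $s_{t+1}\le3V_t\le6V_{t+1}$.

The right inequality holds after every doubling, because $U_t\le(1+b)(s_{t+1}+V_{\min})$. It also holds at level $V_{\min}$, and halving preserves it. By the end of the warm-up, the level has doubled at least once or has reached $V_{\min}$. This proves (13).

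By (13), the scale $B_t=9(1+b)V_t$ is at least $U_t$, so the link is valid. If $|\partial_iF|\ge2B_t\xi$, the fault-free tally has mean at least $2\tau+2\sqrt M$ in the correct direction. The broadcast sign is then correct with probability at least $3/4$. Using (13) and $d\xi\le c$,
$$\mathbb E[\langle\nabla F,Z_t\rangle\mid\text{past}]\ge\tfrac12\|\nabla F\|_1-3dB_t\xi\ge\tfrac14\|\nabla F\|_1-Cd\xi V_{\min}.$$
Since $V_{\min}=G+\sqrt d\,\nu$, inequality (12) gives $\mathrm{Err}\le C(\nu+G\xi)$. ∎
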